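# The Cost of Noisy Case Data in Constructing Noisy-Or Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Zhou and Cho proposed several ways to make the learning of noisy-or belief networks resistant to noise. This paper determines how far any such method can go in terms of the number of cases needed. We consider binary noisy-or networks with leaks, $n$ nodes in a known order, and at most $d$ parents per node, in which omitting any link causes a mean square error of at least $\epsilon$. The structure can be recovered exactly from $O(d\epsilon^{-2}\ln n)$ noise-free cases. If each recorded value is inverted independently with a fixed known probability $0<p<1/2$, then $e^{\Theta(\kappa)}\ln n$ cases are necessary and sufficient, where $\kappa=d^{1/3}\ln^{2/3}(1/\epsilon)$. This holds for large $d$, $e^{-cd}\le\epsilon\le d^{-7}$ and $n\ge e^{C\kappa}$, with constants depending on $p$. In particular, an arbitrarily low fixed noise level can raise the number of cases from a power of $\ln n$ to a power of $n$. For networks without leaks, deciding whether a single link is absent or has causal strength at least $1/3$ can require $e^{\Omega(d^{1/3})}$ noisy cases, whether or not null cases are removed.

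## 1 Introduction

Noisy-or belief networks are attractive because a node with $d$ parents needs about $d$ probabilities rather than $2^d$. With accurate case data, this economy carries over to learning. Peng, Zhou and Cho[9] studied what happens when the data are noisy or contain no null (all-zero) cases. They found that noise makes both the K2 algorithm[2] and extended Hebbian learning (EHL) add spurious links. They reduced these errors experimentally by higher cut-offs, stronger competition and a heavier parsimony term. Their work leaves open whether some remedy could preserve the economy of the noisy-or model under noise.

Later results give reason to hope so. Nikolakakis, Kalogerias and Sarwate[7] recover tree-structured Ising models from noisy samples. Goel, Kane and Klivans[5] learn general Ising models under a known noise level, with a sample bound of the same form as in the noise-free setting. For sparse noisy-or networks, the lower bound of Ghoshal and Honorio[4] concerns noise-free data and grows roughly as $d\ln n$.

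We show that no such remedy exists for noisy-or networks with leaks. For every fixed noise level, there are families of networks whose entire structure can be recovered from $d^{O(1)}\ln n$ noise-free cases, but for which every method needs $\exp(\Omega(d^{1/3}\ln^{2/3}d))\ln n$ noisy cases. The networks are large, so this lower bound is a power of $n$. The exponent is optimal up to a constant factor.

The closest earlier work is on *population recovery*. Polyanskiy, Suresh and Wu[10] and, independently, De, O'Donnell and Servedio[3] considered estimating the probability of the zero vector in $\{0,1\}^d$ within $\epsilon$. They proved that this takes $\exp(\Theta(d^{1/3}\ln^{2/3}(1/\epsilon)))$ noisy samples. Our upper bound is a short application of theirs.

Their lower bound does not apply directly, because it chooses an arbitrary distribution on $d$ bits. Here the distribution of a node's parents must itself be generated by a noisy-or network with at most $d$ parents per node. Every node is recorded, including those that produce the difference between two hypotheses. Our main contribution is a network that conceals these nodes in the noise while leaving every link easy to detect without noise. We use two known techniques: moment matching with Chebyshev polynomials, as in Wu and Yang[11], and the second moment analysis of hidden paths, as in Arias-Castro, Candès, Helgason and Zeitouni[1].

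Section 2 gives the definitions, and Section 3 constructs two target networks. Sections 4 and 5 treat noisy data and noisy non-null data. Section 6 discusses limitations. The two longer proofs are in the appendix.

## 2 Background

### 2.1 Noisy-Or Networks and Noisy Cases

A noisy-or network[8] has binary nodes $v_1,\dots,v_n$. The parent set $\pi_i$ of $v_i$ consists of earlier nodes. Given all earlier nodes, $v_i=1$ with probability

$$f_i=1-(1-\lambda_i)\prod_{v_j\in\pi_i}(1-c_{ji}v_j).\tag{1}$$

Here $c_{ji}\in(0,1]$ is the *causal strength* of the link $v_j\to v_i$, and $\lambda_i\in[0,1]$ is the *leak*. The leak of a root is its prior probability. We call a network *leak-free* if only roots have positive leaks, which is the formulation used in [9]. Any function of the form (1) is called a *rule*.

A case can be generated as follows (see [6] for this view). Independently, each node leaks with probability $\lambda_i$ and each link is *live* with probability $c_{ji}$. A node is *active*, that is, equal to one, if it can be reached from a leaking node along live links.

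A *noisy case* is obtained by inverting each value independently with probability $p$, as in [9]. Throughout, $p\in(0,1/2)$ is fixed and known, and unspecified constants depend only on $p$.

### 2.2 The Learning Task

A link can be learned only if it has some effect. Define the *margin* of $v_j\to v_i$ as

$$\min_g E(f_i-g)^2,\tag{2}$$

where $g$ ranges over all rules using at most $d$ predecessors of $v_i$ other than $v_j$. The expectation is over noise-free cases.

Let $\mathcal B(n,d,\epsilon)$ be the class of networks on $n$ ordered nodes with at most $d$ parents per node and all margins at least $\epsilon$. Let $N_p(n,d,\epsilon)$ be the least number of independent noisy cases from which some method recovers the exact link set of every network in this class with probability at least $2/3$. Let $N_0(n,d,\epsilon)$ be the same quantity for noise-free cases. Running time is unrestricted.

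Our upper bound uses the following result ([10, Theorem 3]; see also [3, Theorem 1.1]).

**Population recovery.** There are $c_1,C_1>0$ such that the following holds whenever $e^{-c_1m}\le\delta\le c_1$. For any distribution on $\{0,1\}^m$, the probability of the zero vector can be estimated within $\delta$, with probability at least $3/4$, from $\exp(C_1m^{1/3}\ln^{2/3}(1/\delta))$ noisy samples.

## 3 Two Target Networks

We construct networks $B_0$ and $B_1$ whose structures differ only in one link $y_1\to y_2$. In both, $y_1$ and $y_2$ have common parents $x_1,\dots,x_{d-1}$. The two networks activate these parents using different mixtures with matching moments. The mixtures differ in the probability that no parent is active, and the extra link compensates for the effect of this difference on $y_1$ and $y_2$.

The nodes that generate the mixtures must not reveal which network is in use. We therefore make many copies of them, each rarely active, and connect the copies to the $x$'s through channels that obscure where a signal came from. Finally, we add switches that exercise all the links, so that no margin is small.

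### 3.1 Parameters

Put
$$\chi=\frac{(1-2p)^2}{p(1-p)},\qquad z=(1+\chi)^2,\qquad b=\lceil256z\rceil,\qquad D=d-1.$$
For a parameter $t$ with $4\le t\le c_0d$, put
$$k=\Big\lfloor\frac1{60}\Big(\frac{t^2D}{2z}\Big)^{1/3}\Big\rfloor,\qquad \sigma=\frac tD,\qquad\tau=\frac{144k^2}{tD},\qquad M=b^k.$$
We take $c_0$ sufficiently small and $d$ sufficiently large. Then $k=\Theta(d^{1/3}t^{2/3})$, and substitution gives

$$t\le k\le d/60,\qquad 2zD\tau^2\le k/10,\qquad 1/d\le\sigma<\tau<1.\tag{3}$$

**Lemma 1:** There are $s_0,\dots,s_k\in[\sigma,\tau]$ and real $w_0,\dots,w_k$ such that
$$\sum_a|w_a|=1,\qquad\sum_aw_a\ge e^{-t/4},\qquad\sum_aw_as_a^j=0\quad(1\le j\le k).$$

**Proof:** Transplant the Chebyshev polynomial of degree $k$ to $[\sigma,\tau]$, and let the $s_a$ be the points where it equals $\pm1$. Let $\phi_a$ be their Lagrange basis polynomials. Put $A=\sum_a|\phi_a(0)|$ and $w_a=\phi_a(0)/A$. Interpolating $s^j$ and evaluating at zero gives the moment conditions and $\sum_aw_a=1/A$.

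The numbers $\phi_a(0)$ alternate in sign. Hence $A$ is the absolute value of the transplanted polynomial at zero. With $\xi=\sqrt{\sigma/\tau}=t/(12k)\le1/12$, this value is at most $((1+\xi)/(1-\xi))^k\le e^{3k\xi}=e^{t/4}$. □

### 3.2 The Common Structure

Call a word $u\in\{1,\dots,b\}^k$ a *site*. There are $M$ sites and $D$ *channels*, indexed by $r$. Both networks contain the following nodes and links.

1. **Sources.** There is a node $(u,a)$ for each site $u$ and each $0\le a\le k$.

2. **Mixing nodes.** There is a node $(r,j,u)$ for each channel $r$, level $0\le j\le k$ and site $u$. The link $(u,a)\to(r,0,u)$ has strength $s_a$. For $j\ge1$, there is a link $(r,j-1,u)\to(r,j,u')$ of strength $2/b$ whenever $u$ and $u'$ agree outside position $j$.

3. **Collecting nodes.** There is a node $[r,\alpha]$ for each channel $r$ and word $\alpha$ of length less than $k$. For length $k$, write $[r,\alpha]=(r,k,\alpha)$. For every letter $\beta$, the link $[r,\alpha\beta]\to[r,\alpha]$ has strength one. The collecting node of the empty word is the *top* $x_r$.

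4. **Outputs.** The nodes $y_1$ and $y_2$ each receive a link of strength one from every top.

5. **Switches.** The nodes in items 1–3 form $H=2k+2$ consecutive *layers*: the sources, $k+1$ mixing levels, and $k$ collecting levels. For each layer $l$ there is a root $q_l$ of prior $1/H$, with a link of strength $1/d$ to every node of that layer.

The node order is the switches, the layers in succession, $y_1$, and $y_2$. Mixing and collecting nodes have no leaks. The number of nodes is $n_0\le2HDM=e^{O(k)}$.

The *cascade* of a source $(u,a)$ is the set of nodes reachable from it along live links, including the source itself. Let $T_r$ be the set of words $\alpha$, of any length $j\le k$, for which the cascade contains $(r,j,\alpha u_{j+1}\cdots u_k)$.

The sets $T_r$ are independent. With probability $1-s_a$, the set $T_r$ is empty. Otherwise it is distributed as the following random tree $T$: start with the empty word, and retain each one-letter extension of a retained word independently with probability $2/b$, up to length $k$.

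Let $\theta_j$ be the probability that $T$ reaches length $j$. Then $\theta_0=1$ and $\theta_j\ge1-e^{-2\theta_{j-1}}$, so $\theta_k\ge1/2$. Thus the cascade contains no top with probability
$$\zeta_a=(1-\theta_ks_a)^D\le e^{-t/2}.$$
Define $\Delta=\sum_aw_a(1-\zeta_a)$ and $\gamma=1-e^{-\Delta}$. By Lemma 1,

$$\tfrac12e^{-t/4}\le e^{-t/4}-e^{-t/2}\le\Delta\le1.\tag{4}$$

### 3.3 The Difference Between the Networks

Write $w^+=\max(w,0)$ and $w^-=\max(-w,0)$. Table 1 completes the definition. No node has more than $d$ parents.

**Table 1.** The remaining parameters.

| | $B_0$ | $B_1$ |
|---|---|---|
| leak of $(u,a)$ | $1-e^{-w_a^+/M}$ | $1-e^{-w_a^-/M}$ |
| leak of $y_1$ | $1/2$ | $(1+\gamma)/2$ |
| leak of $y_2$ | $1/2$ | $1/2$ |
| link $y_1\to y_2$ | absent | strength $2\gamma/(1+\gamma)$ |

## 4 Learning With Noisy Case Data

The next two theorems show that all links of these networks are detectable without noise, whereas their noisy cases are almost identically distributed. Both hold for large $d$ and $4\le t\le c_0d$. They are proved in the appendix.

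**Theorem 1:** The link $y_1\to y_2$ of $B_1$ has margin at least $10^{-5}e^{-t/2}$. Every other link of either network has margin at least $d^{-7}$.

**Theorem 2:** The distributions of a noisy case under $B_0$ and $B_1$ have total variation distance at most $e^{-k/3}$.

These lead to our main result.

**Theorem 3:** For every $p\in(0,1/2)$ there are $c,C,d_0>0$ with the following property. Let $\kappa=d^{1/3}\ln^{2/3}(1/\epsilon)$. If $d\ge d_0$, $e^{-cd}\le\epsilon\le d^{-7}$ and $n\ge e^{C\kappa}$, then

$$N_0(n,d,\epsilon)\le Cd\epsilon^{-2}\ln n,\qquad e^{c\kappa}\ln n\le N_p(n,d,\epsilon)\le e^{C\kappa}\ln n.\tag{5}$$

**Proof:** *Lower bound.* Take $t=\ln(1/\epsilon)$, so that $k=\Theta(\kappa)$. By Theorem 1, all margins in $B_0$ and $B_1$ are at least $\epsilon$.

Choose $C$ so that $n\ge n_0^3$. Form $J=\lfloor(n-1)/n_0\rfloor\ge\sqrt n$ disjoint components, each independently chosen to be $B_0$ or $B_1$ with equal probability. Make the remaining nodes isolated roots of prior one. Once the values outside a component are fixed, any rule becomes a rule within that component. By independence, the margins therefore remain at least $\epsilon$.

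Recovering the structure identifies all $J$ choices. Put $\delta=e^{-k/3}$. By Theorem 2, databases of $N$ noisy cases from $B_0$ and $B_1$ can be coupled to agree with probability at least $(1-\delta)^N$. The best guess for one component thus fails with probability at least $(1-\delta)^N/2$. Since the components are independent, any method succeeds with probability at most
$$\big(1-\tfrac12(1-\delta)^N\big)^J\le\exp\big(-\tfrac12Je^{-2\delta N}\big).$$
For $N\le(\ln J)/(2\delta)$, this is at most $e^{-1/2}<2/3$. Hence $N_p\ge\frac14e^{k/3}\ln n$.

*Upper bounds.* For every set $S$ of at most $d+1$ nodes, estimate within $\epsilon/20$ the probability that all nodes of $S$ are zero. There are at most $(n+1)^{d+1}$ such sets.

Without noise, Hoeffding's inequality shows that $O(d\epsilon^{-2}\ln n)$ cases make all estimates accurate with probability $2/3$. With noise, apply population recovery with $m=d+1$, padding smaller sets with simulated noisy zeros. Take the median of $O(d\ln n)$ independent repetitions, using the same cases for all $S$. This requires $e^{O(\kappa)}\ln n$ cases.

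For a rule $g$ on at most $d$ predecessors of $v_i$, write $\bar g=1-g$ and $\bar v_i=1-v_i$. Its loss is
$$E(v_i-g)^2=E\bar v_i-2E\bar v_i\bar g+E\bar g^2.$$
For a strength $s$ and a binary $v$, we have $1-sv=(1-s)+s\bar v$ and $(1-sv)^2=1-(2s-s^2)v$. So each expectation on the right is a combination of the estimated probabilities, with nonnegative coefficients summing to at most one. All losses are therefore estimated within $\epsilon/5$.

The loss of $g$ exceeds that of $f_i$ by exactly $E(f_i-g)^2$. Report $v_j\to v_i$ if forbidding $v_j$ raises the minimum estimated loss by more than $\epsilon/2$. This increase is at least $3\epsilon/5$ for a true link and at most $2\epsilon/5$ otherwise. □

For example, take $\epsilon=d^{-7}$, and let $d$ be a sufficiently small constant multiple of $(\ln n)^3/(\ln\ln n)^2$. Then Theorem 3 applies with $\kappa=\Theta(\ln n)$, and
$$N_0=(\ln n)^{O(1)},\qquad N_p=n^{\Theta(1)}.$$

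## 5 Learning With Noisy Non-Null Case Data

In the final experiments of [9], null cases are removed and noise is then added. Let $p_\emptyset$ be the probability of the null case.

If $p_\emptyset<1$ is supplied to the learner, the bounds on $N_p$ in Theorem 3 also hold for such data. The networks used for the lower bound contain a root of prior one, so they have no null cases to remove. For the upper bound, the learner can insert simulated noisy null cases at the correct rate.

A single strong link can also be concealed in the leak-free model of [9].

**Theorem 4:** Fix $p\in(0,1/2)$. For every large $d$ and every $p_\emptyset\in[0,1)$, there are two leak-free networks on the same $e^{O(d^{1/3})}$ ordered nodes, with at most $d+1$ parents per node and null probability $p_\emptyset$, such that:

1. One has a link $y_1\to y_2$ of strength at least $1/3$, and the other has no such link.
2. A constant number of noise-free non-null cases distinguishes them with probability $2/3$.
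3. Distinguishing them with probability $2/3$ requires $e^{\Omega(d^{1/3})}$ noisy cases, whether or not null cases are removed before the noise is added.

**Proof:** Take $B_0$ and $B_1$ with $t=4$. Add a root $v_0$ of prior $1-p_\emptyset$, and replace every positive leak by a link from $v_0$ of that strength. If $v_0=0$, the case is null. If $v_0=1$, the other nodes have their original distribution. In either kind of database, the distance between noisy cases is thus at most $e^{-k/3}$ by Theorem 2. This proves item 3.

Eq. (4) gives $\Delta\ge e^{-1}-e^{-2}$, so $\gamma\ge1/5$. This proves item 1.

Given $v_0=1$, all tops are zero with probability at least $(1-1/H)^He^{-1}\ge1/(4e)$. On that event, $y_1=1$ has probability $1/2$ in one network and at least $3/5$ in the other. This proves item 2. □

These lower bounds apply to every learning method. In particular, they apply to K2 and EHL with any choice of cut-off, competition rate, parsimony weight or null-case correction.

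## 6 Conclusions

Within the range of Theorem 3, we have determined the number of noisy cases needed to recover a noisy-or structure, up to a constant factor in the exponent. The cost of a fixed noise level is not polynomial in the number of parents. This is so even when all nodes are recorded, their order and the noise level are known, and every link has an inverse polynomial margin.

The construction uses links of strength one, very small leaks, large out-degrees and exponentially many nodes. Its constants are large, so it does not bear on networks as small as those tested in [9]. We have not proved a lower bound superpolynomial in $n$. Also, the small leaks become very weak links in Theorem 4, so that theorem does not have the margin guarantee of Theorem 3. Whether the same separation holds for leak-free networks with all margins at least $d^{-O(1)}$ is left open.

## Appendix

### 1. Proof of Theorem 1

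Let *mode 0* be the event that no switch is active and no source leaks. Its probability is at least $1/(4e)$, and in this mode all layers are zero.

For $l\ge1$, let *mode $l$* be the event that $q_l$ is the only active switch and no source leaks. Its probability is at least $1/(e^2H)$. In this mode all earlier layers are zero, and the nodes of layer $l$ are independently active with probability $1/d$.

A *probe* is either mode 0, or a mode $l$ together with prescribed values on at most $2d$ nodes of layer $l$, at most one of those values being one. A probe may also require that $y_1$ leaks. Every probe has probability at least
$$\frac1{e^2H}\cdot\frac1d\Big(1-\frac1d\Big)^{2d}\cdot\frac12\ge\frac1{240d^2}.$$

Consider a link $v_j\to v_i$ other than $y_1\to y_2$. Suppose a rule $g$ in Eq. (2), with parent set $S$, has $E(f_i-g)^2<d^{-7}$. Then every probe contains an outcome at which
$$|f_i-g|\le\rho,\qquad\text{where }\rho=16d^{-5/2}.$$
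For large $d$, each kind of link gives a contradiction.

*A link from $q_l$.* Compare mode 0 with mode $l$, prescribing zero on the members of $S$ in layer $l$. The rule $g$ has the same constant value on both probes, while $f_i$ changes by at least $1/(2d)>2\rho$.

*A link from a top to an output.* Use mode $H$ and require that $y_1$ leaks. Compare the probe in which all tops are zero with the probe in which $v_j$ is the only active top. Again $g$ is unchanged. Since $\gamma\le1-1/e$, the rule $f_i$ changes by at least $\frac{1-\gamma}{2(1+\gamma)}>0.1>2\rho$.

*A link from layer $l$ to layer $l+1$.* First let $v\in S$ lie in layer $l+1$. In mode $l+1$, prescribe zero on the other members of $S$ in that layer, and compare $v=0$ with $v=1$. On both probes $f_i=1/d$. The two constant values of $g$ thus satisfy $g_0\le1/2$ and $g_1-g_0\le2\rho$. So the strength of $v$ in $g$, which is $(g_1-g_0)/(1-g_0)$, is at most $4\rho$.

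Now use mode $l$. Prescribe zero on the members of $S\cup\pi_i$ in layer $l$ other than $v_j$, and compare $v_j=0$ with $v_j=1$. The rule $f_i$ changes by $c_{ji}\ge1/d$. The only arguments of $g$ that can change lie in layer $l+1$, so $g$ changes by at most $4d\rho$. Hence $1/d\le(4d+2)\rho$, which is false for large $d$.

It remains to treat $y_1\to y_2$. Split mode 0 according to whether $y_1$ leaks. Each part has probability at least $1/(8e^2)>1/60$. A rule omitting $y_1$ has the same constant value on both parts. By Eq. (4), the true rule changes by
$$\gamma/(1+\gamma)\ge\Delta/4\ge e^{-t/4}/8.$$
The margin is therefore at least $\frac1{60}(e^{-t/4}/16)^2\ge10^{-5}e^{-t/2}$. □

### 2. Proof of Theorem 2

We first bound the overlap of two cascades. Say that two cascades *collide* if they share a source or a mixing node.

Let $T_r$ and $T'_r$ be their word sets in channel $r$. They share at most $|T_r\cap T'_r|$ mixing nodes in this channel. They also share at most that many collecting nodes, because a cascade can contain $[r,\alpha]$ only if $\alpha\in T_r$.

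**Lemma 2:**

(a) Independent copies $T,T'$ of the random tree satisfy $Ez^{|T\cap T'|}\le2z$.

(b) Independent cascades from any two sources satisfy $Ez^{\sum_r|T_r\cap T'_r|}\le e^{k/10}$.

(c) If their sites are independent and uniform, they collide with probability at most $\iota=2De^{-4k}$.

**Proof:** (a) The intersection retains each child with probability $4/b^2$. Let $G_j$ be the expectation for depth $j$. Then $G_0=z$, and inductively
$$G_j=z\big(1+4(G_{j-1}-1)/b^2\big)^b\le ze^{8z/b}\le2z.$$

(b) Both word sets in a channel are nonempty with probability at most $\tau^2$. So the expectation is at most $(1+2z\tau^2)^D$. Now apply Eq. (3).

(c) A common mixing node at level $j$ requires that the sites agree in their last $k-j$ letters, and that the trees share a word of length $j$. The expected number of such words is at most $(4/b)^j$ per channel. The collision probability is thus at most
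$$b^{-k}+D\sum_{j=0}^kb^{j-k}(4/b)^j\le2D(4/b)^k\le\iota.\qquad\square$$

Next fix a set $R$ of nodes. Take as reference distribution the noisy version of the case whose active set is $R$. Norms and orthogonality below refer to this distribution.

For $v\notin R$, let $L_v$ be $(1-p)/p$ if $v$ is recorded as one, and $p/(1-p)$ otherwise. These variables are independent, with mean one and variance $\chi$. For a set $K$ disjoint from $R$, the noisy version of $R\cup K$ has density $L_K=\prod_{v\in K}L_v$, and

$$\langle L_K,L_{K'}\rangle=(1+\chi)^{|K\cap K'|}.\tag{6}$$

**Lemma 3:** Let $\nu_0,\nu_1$ be finite measures on the sets disjoint from $R$. Let $U_h$ be the union of the sets in a Poisson process of intensity $\nu_h$. Then the noisy versions of $R\cup U_0$ and $R\cup U_1$ have total variation distance at most $\|\Phi\|_1/2$, where
$$\Phi=\sum_K\big(\nu_0(K)-\nu_1(K)\big)(L_K-1).$$

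**Proof:** Add mass at the empty set until both measures have the same total $m>0$. This changes neither $U_h$ nor $\Phi$. For one set $K$ drawn from $\nu_h/m$, the two noisy versions of $R\cup K$ have distance $\|\Phi\|_1/(2m)$.

Taking a union with a common independent random set cannot increase this distance, because it amounts to redrawing the recorded values on that set as noisy ones. Now replace the sets of one Poisson process by those of the other, one at a time. The expected number of replacements is $m$. □

**Step 1: Conditioning on the switches and their effects.** When all tops are zero, $B_1$ gives probability $(1-\gamma)/4$ to each of the output values $00$, $01$ and $10$. We may therefore generate $B_1$ using the links and output leaks of $B_0$, together with an independent *extra event* of probability $\gamma$ that activates both outputs. The two networks now differ only in the source leaks and this event.

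Suppose the switch of the source layer or of a mixing level is active. Consider the paths from this switch to $(1,k,u)$ that keep the site $u$ fixed, passing through $(u,0)$ in the source case. These $M$ paths share no links, and each is live with probability at least $d^{-2}(2/b)^k$. So the switch fails to reach a top with probability at most
$$\eta=\exp(-2^k/d^2).$$

First condition on the source switch $q_1$ being active. The sources are then independent, with activation probabilities in $[1/d,1/2]$ that differ between the networks by at most $|w_a|/M$. Bounding each Kullback–Leibler divergence by the chi-square divergence, their total is at most $\sum_{u,a}2dw_a^2/M^2\le2d/M$. By Pinsker's inequality, all non-output nodes can be coupled to agree except with probability $\sqrt{d/M}$. Both outputs are active whenever a top is. The conditional distance is thus at most

$$\sqrt{d/M}+\eta.\tag{7}$$

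Now suppose $q_1$ is inactive. Let $R$ be the set reached from the active switches and the leaking outputs. It has the same distribution in both networks and contains no source.

If $R$ contains a layer node but not both outputs, then the switch of some mixing level is active and fails to reach a top. Hence, except with probability $\eta$, one of the following holds:

(i) $R$ contains both outputs;

(ii) $R$ contains no layer node.

Fix such an $R$. This conditioning does not affect the source leaks, the extra event, or the links leaving nodes outside $R$. A live path that enters $R$ stays there. From now on we therefore follow cascades only along paths avoiding $R$. This can only reduce overlaps and collisions. Put $Y=\{y_1,y_2\}\setminus R$.

**Step 2: Reduction to one cascade.** Represent the leak of $(u,a)$ by a Poisson number of firings, with mean $w_a^+/M$ in $B_0$ and $w_a^-/M$ in $B_1$. Represent the extra event by a Poisson number, of mean $\Delta$, of copies of $Y$.

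Give each firing its own independent copy of all the links, and hence an independent cascade. To couple this with the true network, process the nodes in order. At each node, use the outgoing links of the first firing whose cascade contains it, or a fresh copy if there is none. This choice depends only on links leaving earlier nodes, so the chosen links have the correct joint distribution.

All links leaving collecting nodes have strength one. So if no two cascades collide, the set truly reached is their union. The total firing rate is at most one, and the sites of the firings are independent and uniform. By Lemma 2(c), the coupling fails with probability at most $\iota/2$ in each network.

Let $F_{u,a}$ be the average of $L_K$ over the cascade $K$ of $(u,a)$. By Lemma 3, the conditional distance between noisy cases is at most $\iota+\|\Phi\|_1/2$, where

$$\Phi=\frac1M\sum_{u,a}w_a(F_{u,a}-1)-\Delta(L_Y-1).\tag{8}$$

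**Step 3: Cancellation at the outputs.** Let $1+\psi_{u,r}$ be the average density of the part of the cascade in channel $r$, given that the link from the source into that channel is live. The function $\psi_{u,r}$ does not depend on $a$. It has mean zero and involves only the recorded values in channel $r$. By Eq. (6) and Lemma 2(a),
$$\|\psi_{u,r}\|_2^2\le E(1+\chi)^{2|T\cap T'|}\le2z.$$
The part of the cascade in all the channels therefore has density

$$W_{u,a}=\prod_{r=1}^D(1+s_a\psi_{u,r}),\qquad\text{with }\ \|W_{u,a}\|_2^2\le(1+2z\tau^2)^D\le e^{k/10}.\tag{9}$$

Let $Z_{u,a}$ be the average of $L_K\mathbf 1[K\text{ contains no top}]$. A cascade includes $Y$ if it contains a top, and is disjoint from $Y$ otherwise. Thus
$$F_{u,a}=L_YL_{(u,a)}W_{u,a}-(L_Y-1)Z_{u,a}.$$
Substituting this and $\Delta=\sum_aw_a(1-\zeta_a)$ into Eq. (8) gives

$$\Phi=L_Y(\Phi_1+\Phi_2)-(L_Y-1)\Phi_3,\tag{10}$$

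where
$$\begin{aligned}
\Phi_1&=\frac1M\sum_{u,a}w_a(W_{u,a}-1),\\
\Phi_2&=\frac1M\sum_{u,a}w_a(L_{(u,a)}-1)W_{u,a},\\
\Phi_3&=\frac1M\sum_{u,a}w_a(Z_{u,a}-\zeta_a).
\end{aligned}$$
These three functions are independent of $L_Y$, which is nonnegative with mean one. Hence
$$\|\Phi\|_1\le\|\Phi_1\|_2+\|\Phi_2\|_2+2\|\Phi_3\|_2.$$
In case (i), $L_Y=1$ and the last term can be omitted.

**Step 4: The three estimates.** For each site $u$, expanding Eq. (9) gives
$$\sum_aw_a(W_{u,a}-1)=\sum_{\emptyset\ne I\subseteq\{1,\dots,D\}}\Big(\sum_aw_as_a^{|I|}\Big)\prod_{r\in I}\psi_{u,r}.$$
The products are orthogonal. By Lemma 1, their coefficients vanish for $|I|\le k$ and otherwise have magnitude at most $\tau^{|I|}$. By Eq. (3), the squared norm is at most
$$\sum_{j>k}\frac{(2zD\tau^2)^j}{j!}\le\sum_{j>k}(e/10)^j\le e^{-k}.$$
Averaging over sites gives $\|\Phi_1\|_2\le e^{-k/2}$.

The terms of $\Phi_2$ are orthogonal, since no $W_{u,a}$ involves the recorded value of a source. So Eq. (9) gives $\|\Phi_2\|_2^2\le\chi e^{k/10}/M$.

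Finally, consider $\Phi_3$ in case (ii). No layer node has been removed, so $Z_{u,a}$ has mean $\zeta_a$. Also, a cascade with no top consists only of its source and mixing nodes.

Fix $a$, and let $K,K'$ be independent cascades from $(u,a)$ and $(u',a)$, with $u,u'$ independent and uniform. By Eq. (6), the Cauchy–Schwarz inequality and Lemma 2,
$$\begin{aligned}
\Big\|\frac1M\sum_u(Z_{u,a}-\zeta_a)\Big\|_2^2
&=E\Big[\big((1+\chi)^{|K\cap K'|}-1\big)\mathbf 1[\text{neither contains a top}]\Big]\\
&\le E\Big[(1+\chi)^{1+\sum_r|T_r\cap T'_r|}\,\mathbf 1[K,K'\text{ collide}]\Big]\\
&\le\big(ze^{k/10}\iota\big)^{1/2}.
\end{aligned}$$
Since $\sum_a|w_a|=1$, we obtain $\|\Phi_3\|_2\le(ze^{k/10}\iota)^{1/4}$.

Combining these estimates with Eq. (7) and the exceptional event in Step 1, the total variation distance is at most
$$\sqrt{d/M}+2\eta+\iota+e^{-k/2}+\big(\chi e^{k/10}/M\big)^{1/2}+\big(ze^{k/10}\iota\big)^{1/4}.$$
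Because $M\ge256^k$ and $k=\Omega(d^{1/3})$, each term is $O(e^{-k/2})$. The sum is at most $e^{-k/3}$ for large $d$. □

## References

1. E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni, "Searching for a Trail of Evidence in a Maze", *Annals of Statistics*, **36**, 1726–1757, 2008.
2. G. Cooper and E. Herskovits, "A Bayesian Method for the Induction of Probabilistic Networks from Data", *Machine Learning*, **9**, 309–347, 1992.
3. A. De, R. O'Donnell, and R. Servedio, "Sharp Bounds for Population Recovery", arXiv:1703.01474, 2017.
4. A. Ghoshal and J. Honorio, "Information-Theoretic Limits of Bayesian Network Structure Learning", arXiv:1601.07460, 2016.
5. S. Goel, D. Kane, and A. Klivans, "Learning Ising Models with Independent Failures", arXiv:1902.04728, 2019.
6. D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the Spread of Influence through a Social Network", in *Proceedings of KDD*, 137–146, 2003.
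7. K. Nikolakakis, D. Kalogerias, and A. Sarwate, "Predictive Learning on Hidden Tree-Structured Ising Models", arXiv:1812.04700, 2018.
8. J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.
9. Y. Peng, Z. Zhou, and S. Cho, "Constructing Belief Networks From Realistic Data", *International Journal of Intelligent Systems*, **14**, 1999.
10. Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample Complexity of Population Recovery", in *Proceedings of COLT*, 2017; arXiv:1702.05574.
11. Y. Wu and P. Yang, "Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen", *Annals of Statistics*, **47**, 857–883, 2019.
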